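# A Short Proof of Utility Optimality in Degree-Limited Satellite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the Degree-Limited Scheduling Algorithm (DLSA) of Li, Liu, Yuan, Hu and Duan is mean rate stable and achieves utility within $B_0/V$ of the optimum, for an explicit constant $B_0$. We assume i.i.d. finite-state channels, bounded rates and powers, continuous increasing concave utilities, empty initial queues and exact per-slot optimization. The proof bounds the utility of every stable policy directly by the function that DLSA maximizes. It needs no stationary randomized policy, convexification or strong duality.

Two points in the original statement need correction, and we give a counterexample for each. The printed constant can be too small, although $B_0$ recovers it whenever the original drift estimate for the power queues is valid. Also, the optimum cannot be defined by a separate limit superior for each flow.

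## 1. Introduction

A satellite has few directional antennas and a limited energy supply. Its controller must decide which neighbors to point at, how much power to spend and how much traffic to accept, while link qualities change. DLSA [1] makes these decisions from the current backlogs and channel state. Theorem 1 of [1] asserts that DLSA stabilizes the network and loses at most $B/V$ in utility, where $V$ is a control parameter.

DLSA combines backpressure routing [2], virtual power queues [3] and queue-based flow control [4], and its model closely follows [5]. The main work in analyzing such algorithms is the comparison with an arbitrary competing policy.

[1] quotes a theorem that reduces this comparison to stationary randomized policies, together with a Lyapunov optimization theorem; both are treated in [6, Ch. 4]. [7, Lemma 2 and Theorem 6] proves the reduction by sampling the competitor at a random time and conditioning on the channel state. [8, Section II] gives the most compact analysis we know. It forms the convex set of one-slot expectations, quotes the equivalence with an optimization over its closure, and approximates an optimal point by randomized policies. [9] is closest to our argument, since it expresses the drift through a dual function. It obtains the required bound on that function (its Corollary 1) from a strong duality theorem, proved by convexification and Carathéodory's theorem. For online allocation with hard budgets and additive rewards, [10, Proposition 1] bounds the hindsight optimum directly by weak duality.

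In this paper, we carry the last idea over to queueing networks and so remove the reduction altogether. We freeze the queue weights and evaluate DLSA's objective on the competitor's own actions, with its admissions replaced by their mean. The error is the competitor's weighted final backlog divided by the horizon, and this vanishes by stability. One telescoping sum then gives both stability and the utility bound.

The quadratic drift, the dual function and weak duality are all known. Our contribution is the shorter route through them, which uses no outside result beyond Jensen's inequality. We also make two necessary corrections to [1]:

- Its constant $B$ allows for the power of one link, although a node may use several. Our constant $B_0$ accounts for this. It is at most $B$ whenever the corresponding estimate in [1] is valid.
- We measure a competitor by the limit superior of its total utility. This agrees with [1] when the average rates converge. Taking a separate limit superior for each rate, as [1] literally does, makes the theorem false.

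Section 2 fixes the model and Section 3 recalls DLSA. Section 4 contains the whole proof. Section 5 gives the two counterexamples, which the proof does not use.

## 2. The Network Model

### 2.1 Network & Utility Function

There are $N$ nodes, a set $\mathcal L$ of directed links, and slots $t=0,1,\dots$. Packets of type $c$ are destined for node $c$. In slot $t$, node $n$ admits an amount $R_n^c(t)\in[0,R_{\max}]$ of type $c$. Put

$$U_{tot}(\mathbf r)=\sum_{n,c}U_n^c(r^{nc}),\qquad \bar{\mathbf r}(T)=\frac1T\sum_{t<T}\mathbb E\{\mathbf R(t)\}.$$

Each $U_n^c$ is continuous, increasing and concave on $[0,R_{\max}]$.

### 2.2 Channel

The channel states $\mathbf S(t)$ are i.i.d. on a finite set, with $\Pr(\mathbf S(t)=s)=\pi_s$. The connection matrix $\mathbf\Gamma=(\gamma_{ij})$ is a symmetric $0$–$1$ matrix, supported on $\mathcal L$ and zero on the diagonal. Given in-degree and out-degree limits $d^i$ and $d^o$, each row has at most $d=\min\{d^i,d^o\}$ ones.

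In state $s$, the power matrix $\mathbf P=(p_{ij})$ lies in a nonempty set $\mathcal P^s$ of matrices with entries in $[0,P_{\max}]$. Node $n$ spends $p_n=\sum_b p_{nb}\gamma_{nb}$, and its average power budget is $P_{tot}$. Let $\hat P\le dP_{\max}$ be the supremum of $p_n$ over all nodes, states and allowed choices.

### 2.3 Transmission Rate

Link $(i,j)$ has rate $\mu_{ij}(s,\mathbf\Gamma,\mathbf P)\in[0,\mu_{\max}]$, which is zero if $\gamma_{ij}=0$. The rate is shared among the types as $\mu_{ij}^c\ge0$, with $\sum_c\mu_{ij}^c\le\mu_{ij}$. Properties 1–3 of [1] are not needed.

An *action* for state $s$ is a tuple $(\mathbf R,\mathbf\Gamma,\mathbf P,(\mu^c_{ij}))$ satisfying the constraints above.

### 2.4 Queue

The vector $\mathbf\Theta(t)\ge0$ lists the data queues $Q_n^c(t)$, $n\ne c$, and the virtual power queues $Z_n(t)$. We set $Q_c^c\equiv0$ and $\mathbf\Theta(0)=0$. An action gives queue $k$ an arrival $A_k$ and a service $D_k$:

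| Queue | $A_k$ | $D_k$ |
|---|---|---|
| $Q_n^c$ | $R_n^c+\sum_a\mu_{an}^c$ | $\sum_b\mu_{nb}^c$ |
| $Z_n$ | $p_n$ | $P_{tot}$ |

Write $\mathbf x=\mathbf A-\mathbf D$ for the net input. The queues obey

$$\Theta_k(t+1)\le[\Theta_k(t)-D_k(t)]^++A_k(t),\tag{1}$$

with equality for the virtual queues. For data queues, the inequality allows a link to carry less than its allocation.

Data are not discarded. Thus, if each $\mu_{ij}^c(t)$ is lowered to the amount actually transferred, which again gives an action, then

$$\mathbf\Theta(t+1)\ge\mathbf\Theta(t)+\mathbf x(t).\tag{2}$$

This convention is also used in [7]. For any queue with equality in (1), inequality (2) holds without lowering anything.

### 2.5 Utility Maximization with Limited Degree

A policy chooses an action for $\mathbf S(t)$ in each slot. It may be randomized, and it may even know future channel states. As in problem (8) of [1], it is *feasible* if all queues are mean rate stable, that is, $\mathbb E\{\mathbf\Theta(T)\}/T\to0$. By (2), a feasible policy meets the average power budget. The optimal utility is

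$$U^*=\sup_{\text{feasible policies}}\ \limsup_{T\to\infty}U_{tot}(\bar{\mathbf r}(T)).\tag{3}$$

The idle policy is feasible, so $U^*\ge U_{tot}(\mathbf 0)$.

## 3. Degree-Limited Scheduling Algorithm

### 3.1 DLSA

Fix $V>0$. In each slot, DLSA observes $\mathbf\Theta(t)$ and $\mathbf S(t)$, and computes the weights $W_{ij}=\max_c[Q_i^c(t)-Q_j^c(t)]^+$.

**Data Admission**: $R_n^c(t)$ maximizes

$$VU_n^c(r)-Q_n^c(t)\,r,\qquad 0\le r\le R_{\max}.\tag{4}$$

**Power Allocation & Link Selection**: $(\mathbf\Gamma(t),\mathbf P(t))$ maximizes

$$\sum_{i,j}\mu_{ij}(\mathbf S(t),\mathbf\Gamma,\mathbf P)\,W_{ij}-\sum_nZ_n(t)\,p_n.\tag{5}$$

**Routing & Scheduling**: If $W_{ij}>0$, a type attaining $W_{ij}$ receives the whole rate of link $(i,j)$. Otherwise no type receives any.

**Queue Update**: The backlogs evolve as in Section 2.4.

### 3.2 Implementation of DLSA

As in [1], the maximizations are exact. We assume that (5) has a maximizer for all nonnegative weights. This holds if the sets $\mathcal P^s$ are finite, or if they are compact and the rates are continuous in $\mathbf P$. Ties may be broken by any measurable rule that does not use future channel states. Under DLSA, $\mathbf S(t)$ is therefore independent of $\mathbf\Theta(t)$.

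## 4. Performance Analysis

Let $L(t)=\frac12\|\mathbf\Theta(t)\|^2$ and

$$B_0=\tfrac12N^2(d\mu_{\max}+R_{\max})^2+\tfrac12N\max\{\hat P,P_{tot}\}^2.$$

For a vector $\boldsymbol\theta\ge0$ of queue weights, define

$$F(\boldsymbol\theta,s)=\sup_{\text{actions for }s}\big[VU_{tot}(\mathbf R)-\boldsymbol\theta\cdot\mathbf x\big],\qquad g(\boldsymbol\theta)=\sum_s\pi_sF(\boldsymbol\theta,s).$$

These functions are convex in $\boldsymbol\theta$, hence measurable. Over a finite horizon, all random variables below are bounded.

***Lemma 1.*** Under any policy, $L(t+1)-L(t)\le B_0+\mathbf\Theta(t)\cdot\mathbf x(t)$.

**Proof**

For $q,a,b\ge0$,

$$([q-b]^++a)^2\le q^2+2q(a-b)+\max\{a,b\}^2.\tag{6}$$

If $q\ge b$, this says $(a-b)^2\le\max\{a,b\}^2$. If $q<b$, the left side is $a^2$. The right side is then clearly at least $a^2$ when $a\ge b$, and it equals $a^2+(q+a-b)^2+2a(b-a)$ when $a<b$.

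Apply (6) to (1) and sum over the queues. There are at most $N^2$ data queues, and each has $A_k,D_k\le d\mu_{\max}+R_{\max}$. Each of the $N$ virtual queues has $A_k\le\hat P$ and $D_k=P_{tot}$. □

***Lemma 2.*** Under DLSA, $VU_{tot}(\mathbf R(t))-\mathbf\Theta(t)\cdot\mathbf x(t)=F(\mathbf\Theta(t),\mathbf S(t))$.

**Proof**

For any action, collecting terms by link shows that $VU_{tot}(\mathbf R)-\mathbf\Theta\cdot\mathbf x$ equals

$$\sum_{n,c}\big[VU_n^c(R_n^c)-Q_n^cR_n^c\big]+\sum_{i,j,c}\mu_{ij}^c(Q_i^c-Q_j^c)-\sum_nZ_n(p_n-P_{tot}).$$

The first sum is maximized by (4). For fixed $(\mathbf\Gamma,\mathbf P)$, the second is at most $\sum_{i,j}\mu_{ij}W_{ij}$, with equality under the routing rule. What remains to be maximized is (5), up to a term that does not depend on the action. □

***Lemma 3.*** For every $\boldsymbol\theta\ge0$, $g(\boldsymbol\theta)\ge VU^*$.

**Proof**

Fix $\boldsymbol\theta$, a horizon $T$ and a feasible policy, with its allocations lowered so that (2) holds. Let $\bar{\mathbf x}(T)=\frac1T\sum_{t<T}\mathbb E\{\mathbf x(t)\}$. Summing (2) gives $\bar{\mathbf x}(T)\le\mathbb E\{\mathbf\Theta(T)\}/T$.

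In each slot $t<T$, replace $\mathbf R(t)$ by the constant vector $\bar{\mathbf r}(T)$ and keep the rest of the action. The result is still an action for $\mathbf S(t)$, so its net input $\mathbf x'(t)$ satisfies

$$VU_{tot}(\bar{\mathbf r}(T))\le F(\boldsymbol\theta,\mathbf S(t))+\boldsymbol\theta\cdot\mathbf x'(t).$$

Admissions enter the net input additively, so the replacement does not change its mean $\bar{\mathbf x}(T)$. Taking expectations and averaging over $t<T$ gives

$$VU_{tot}(\bar{\mathbf r}(T))\le g(\boldsymbol\theta)+\boldsymbol\theta\cdot\bar{\mathbf x}(T)\le g(\boldsymbol\theta)+\boldsymbol\theta\cdot\frac{\mathbb E\{\mathbf\Theta(T)\}}{T}.$$

The last term tends to zero by feasibility. Take the limit superior in $T$, and then the supremum over policies. □

***Theorem 1***

In the model of Section 2, DLSA as specified in Section 3 satisfies, for every $V>0$, $T\ge1$ and queue $k$,

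$$U_{tot}(\bar{\mathbf r}(T))\ge U^*-\frac{B_0}{V},\qquad \mathbb E\{\Theta_k(T)\}\le\sqrt{2T(B_0+V\Delta)},\tag{7}$$

where $\Delta=U_{tot}(R_{\max}\mathbf 1)-U_{tot}(\mathbf 0)$. In particular, all queues are mean rate stable, the average power budget is met, and

$$\sum_{n,c}U_n^c\Big(\limsup_{T\to\infty}\bar r^{nc}(T)\Big)\ge U^*-\frac{B_0}{V}.\tag{8}$$

**Proof**

Lemmas 1 and 2 give

$$L(t+1)-L(t)\le B_0+VU_{tot}(\mathbf R(t))-F(\mathbf\Theta(t),\mathbf S(t)).$$

Since $\mathbf S(t)$ is independent of $\mathbf\Theta(t)$, Lemma 3 gives

$$\mathbb E\{F(\mathbf\Theta(t),\mathbf S(t))\}=\mathbb E\{g(\mathbf\Theta(t))\}\ge VU^*.$$

Take expectations in the first inequality and average over $t<T$. By $L(0)=0$ and Jensen's inequality,

$$0\le\frac{\mathbb E\{L(T)\}}{T}\le B_0+V\big[U_{tot}(\bar{\mathbf r}(T))-U^*\big].$$

This is the first bound in (7). The second follows because the bracket is at most $\Delta$ and $(\mathbb E\{\Theta_k(T)\})^2\le2\,\mathbb E\{L(T)\}$. Finally, the utilities are continuous and increasing, so the left side of (8) is at least $\limsup_TU_{tot}(\bar{\mathbf r}(T))$. □

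**Remark 1 (the constant).** The constant printed in [1] is

$$B=N^2\Big(\tfrac32(d^i)^2\mu_{\max}^2+R_{\max}^2\Big)+\tfrac12N(P_{\max}+P_{tot})^2.$$

Its second term comes from inequality (15) of [1]. At $Z_n=0$, that inequality requires $\hat P\le P_{\max}+P_{tot}$. Under this condition $B_0\le B$, so Theorem 1 gives the printed bound. The condition holds, for instance, when $P_{\max}$ limits the total power of a node, as it does in [5].

Moreover, we used $B_0$ only through the expectation of Lemma 1. Our proof therefore gives $B$ in every network for which Lemma 1 of [1] is true. In all cases, $B_0$ is at most the value of $B$ with $P_{\max}$ replaced by $dP_{\max}$. For the network simulated in [1], $B_0\approx1419$ and $B\approx1608$.

**Remark 2 (the benchmark).** Lemma 3 uses feasibility only to obtain $\limsup_T\bar x_k(T)\le0$ for each $k$. Theorem 1 therefore remains true if the supremum in (3) ranges over all policies with this property. These include the stationary policies that serve as the benchmark in Lemma 2 of [1].

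## 5. Counterexamples

Both examples use complete graphs, powers in $\{0,1\}$ and $P_{\max}=P_{tot}=1$. Their rates are linear in power and satisfy Properties 1–3 of [1]. We omit the pairs $n=c$, where every policy can admit $R_{\max}$ at no cost.

### 5.1 The Printed Constant Can Fail

Take $N=101$, $d^i=d^o=100$ and $R_{\max}=\mu_{\max}=\varepsilon<1$. With probability $1/100$ a slot is *good*, and $\mu_{ij}=\varepsilon\gamma_{ij}p_{ij}$ on every link. Otherwise all rates are zero. Fix $V\ge1$ and let

$$U_n^c(r)=\frac{40}{\varepsilon V}\ln(1+r).$$

Let DLSA connect no link whenever the maximum of (5) is zero.

*DLSA.* By induction, all data queues share a value $Q$, and all virtual queues share an integer value $Z$. Indeed, in such a state $W_{ij}=Q$, and for $Q>0$ only the type $c=j$ attains this weight. So DLSA uses all links at full power for direct delivery if the slot is good and $\varepsilon Q>Z$, and it is silent otherwise. This preserves the symmetry.

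By (4), nothing is admitted when $Q\ge40/\varepsilon$. Hence $\varepsilon Q\le40+\varepsilon^2<41$, and a transmission requires $Z\le40$. A transmission leaves $Z\ge100$, and $Z$ then falls by one per slot. It therefore blocks the next 60 slots.

Let $K$ count the transmissions before time $T$. At least $60(K-1)$ of these $T$ slots are blocked, and whether a slot is blocked is independent of its channel state. Thus

$$\mathbb E\{K\}\le\frac{T-60(\mathbb E\{K\}-1)}{100},\qquad\text{so}\qquad\mathbb E\{K\}\le\frac{T+60}{160}.$$

Since $Q$ is bounded, every flow has $\limsup_T\bar r^{nc}(T)\le\varepsilon/160$.

*A competitor.* Admit $\varepsilon/100$ per flow in every slot, and use all links at full power for direct delivery in every good slot. Each queue then has a bounded net input of mean zero, independent of its backlog. By (6), $\mathbb E\{\Theta_k(T)^2\}=O(T)$, so this policy is feasible.

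There are $100N$ flows, so $V$ times the utility gap is at least

$$100N\cdot\frac{40}{\varepsilon}\Big[\ln\Big(1+\frac{\varepsilon}{100}\Big)-\ln\Big(1+\frac{\varepsilon}{160}\Big)\Big].$$

As $\varepsilon\to0$, this tends to $15N$, while $B\to2N$. For small $\varepsilon$, the gap therefore exceeds $B/V$.

### 5.2 Separate Limits Cannot Define the Optimum

Take $N=3$, $d=1$, $R_{\max}=1$ and a constant channel with $\mu_{ij}=\gamma_{ij}p_{ij}$. Give all six flows the same strictly concave increasing utility $U$. At most one pair of nodes is connected in any slot.

Consider a policy that connects the three pairs cyclically, with the $m$-th period lasting $m!$ slots. It admits and serves the two flows of the connected pair at rate 1. Its queues are bounded, and each of its six average rates has limit superior 1. Separate limits would credit this policy with utility $6U(1)$.

Under DLSA, at most two units are delivered per slot and the queues are mean rate stable. So every limit point $\mathbf r$ of $\bar{\mathbf r}(T)$ has coordinate sum at most 2. Round-robin service shows that $U^*\ge6U(1/3)$, and Theorem 1 then gives $U_{tot}(\mathbf r)\ge6U(1/3)-B_0/V$.

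By strict concavity and compactness, these limit points converge uniformly to $(1/3,\dots,1/3)$ as $V\to\infty$. With separate limits, the gap would thus be at least $6[U(1)-U(1/3)]-o(1)$, and no $O(1/V)$ bound could hold.

## 6. Conclusion

For i.i.d. channels and exact per-slot optimization, DLSA is mean rate stable and is within $B_0/V$ of the optimum (3) at every horizon. The proof rests on the single function $g$. DLSA attains it in expectation at the current backlog, and no stable policy has long-run utility above $g/V$ at any fixed weights. No description of an optimal policy is needed.

## References

[1] H. Li, Y. Liu, D. Yuan, H. Hu and S. Duan, "Utility optimal scheduling in degree-limited satellite networks," arXiv:1404.1645, 2014.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, 37(12), 1992.

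[3] M. J. Neely, "Energy optimal control for time-varying wireless networks," *IEEE Trans. Information Theory*, 52(7), 2006.

[4] M. J. Neely, E. Modiano and C.-P. Li, "Fairness and optimal stochastic control for heterogeneous networks," *IEEE/ACM Trans. Networking*, 16(2), 2008.

[5] L. Huang and M. J. Neely, "Utility optimal scheduling in energy harvesting networks," arXiv:1012.1945, 2010.

[6] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*, Morgan & Claypool, 2010.

[7] M. J. Neely, "Stability and capacity regions for discrete time queueing networks," arXiv:1003.3396, 2010.

[8] M. J. Neely, "A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs," arXiv:1412.0791, 2014.

[9] L. Huang and M. J. Neely, "Max-Weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics," arXiv:1008.0200, 2010.

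[10] S. Balseiro, H. Lu and V. Mirrokni, "The best of many worlds: Dual mirror descent for online allocation problems," arXiv:2011.10124, 2020.
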